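# Variable energy regularization with maximum marking has no algebraic rate for generic $W^1L\log L$ targets on the square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive finite element method of Langer, Löscher, Steinbach and Yang for the distributed control of the Poisson equation. Its regularization parameter is the local mesh size squared, and the local $L^2$ distance between state and target drives a maximum marking. We consider linear elements and newest vertex bisection on the unit square. For every target with zero trace and gradient in $L\log L$, there are meshes with at most $N$ elements on which this distance is $O(N^{-1/2})$. We prove that, for a dense $G_\delta$ set of these targets and every marking parameter, the adaptive method attains no algebraic rate: for every $\varepsilon>0$, the distance is at least $\exp(-(\log N)^\varepsilon)$ in infinitely many steps. Both statements also hold for perturbations of the discontinuous benchmark on which the method was tested. The underlying reason is that one refinement can raise the relative error from an arbitrarily small value to a fixed constant.

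**MSC:** 49M25, 65N30, 65N50, 41A25

## 1 Introduction

In tracking type optimal control problems, the regularization parameter $\varrho$ limits how closely the state can follow the target. For the Poisson equation with energy regularization, this distance was estimated in [14]. The choice $\varrho=h^2$ balances it with the discretization error on quasi-uniform meshes [12]. Langer, Löscher, Steinbach and Yang [10] carried this coupling over to locally refined meshes and built an adaptive method on it; see also [11], and [15] for a locally adapted $L^2$ regularization. The error estimates in [10] refer to a given mesh. We ask whether they can be completed by a rate theorem for the meshes that the method generates.

For the Poisson equation with residual indicators, optimal rates are known for bulk marking [8, 17] and for a modified maximum marking [7]. They were recently proved for the standard maximum marking as well, up to a logarithm if marked elements are bisected only once [13]. The closest negative result we know is due to Diening and Kreuzer [6]. They show that bulk marking with a large parameter can give an arbitrarily small algebraic rate, in an abstract example which is not a finite element discretization.

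Let $\Omega=(0,1)^2$, and let $\overline u\in L^2(\Omega)$ be the target. We write $\langle\cdot,\cdot\rangle$ for the $L^2(\Omega)$ pairing, and $\|\cdot\|$, $\|\cdot\|_D$ for the norms in $L^2(\Omega)$, $L^2(D)$. The problem treated in [10] is to minimize
$$
\tfrac12\|u-\overline u\|^2+\tfrac12\langle A_{1/\varrho}^{-1}z,z\rangle
\quad\text{subject to}\quad -\Delta u=z,\quad u\in H^1_0(\Omega),
$$
where $A_{1/\varrho}=-\operatorname{div}(\varrho^{-1}\nabla\,\cdot\,):H^1_0(\Omega)\to H^{-1}(\Omega)$. On a triangulation $\mathcal T$ one sets $\varrho|_\tau=h_\tau^2$ with $h_\tau=|\tau|^{1/2}$. Let $V(\mathcal T)\subset H^1_0(\Omega)$ be the space of piecewise linear functions. The discrete state and adjoint $u_h,p_h\in V(\mathcal T)$ solve
$$
\langle\varrho^{-1}\nabla p_h,\nabla v_h\rangle+\langle\nabla u_h,\nabla v_h\rangle=0,\qquad
\langle u_h,q_h\rangle-\langle\nabla p_h,\nabla q_h\rangle=\langle\overline u,q_h\rangle \tag{1.1}
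$$
for all $v_h,q_h\in V(\mathcal T)$. The error and its local contributions are
$$
\eta(\mathcal T,\overline u)=\|u_h-\overline u\|,\qquad \eta_\tau(\mathcal T,\overline u)=\|u_h-\overline u\|_\tau .
$$
On shape-regular conforming meshes, [10, Theorem 4] states that
$$
\eta(\mathcal T,\overline u)\le c\,\|\varrho^{1/2}\nabla\overline u\|\qquad\text{for }\overline u\in H^1_0(\Omega). \tag{1.2}
$$
The adaptive method refines the elements whose $\eta_\tau$ exceeds half of the largest one. For the characteristic function $\overline u_{2D}$ of $(1/4,3/4)^2$, the computations in [10] show the rate $N^{-1/2}$ in the number $N$ of elements.

We work in the Banach space
$$
Y=\Big\{w\in W^{1,1}_0(\Omega):\int_\Omega|\nabla w|\log(e+|\nabla w|)\,dx<\infty\Big\}\subset L^2(\Omega),
$$
equipped with the Luxemburg norm of $\nabla w$. For every $w\in Y$, the scheme (1.1) approximates both $w$ and $\overline u_{2D}+w$ with the rate $N^{-1/2}$ on suitable bisection meshes (Theorem 1). Our main result, Theorem 2, is that for generic $w\in Y$, in the sense of Baire, the adaptive method with newest vertex bisection produces errors $\eta_k$ and element numbers $N_k$ with
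$$
\limsup_{k\to\infty}N_k^{s}\,\eta_k=\infty\qquad\text{for every }s>0 .
$$
The same targets work for all marking parameters, and $w$ can be arbitrarily small.

The proof uses that the regularization in (1.1) sees only the discrete Laplacian of the state. A piecewise linear target can have large kinks and still be discrete harmonic, so the kinks go unnoticed until their edges are bisected. We construct such a target as a discrete Poisson integral of a signed measure on a thin Cantor-like subset of the boundary. It steers the method into exactly the mesh on which its kinks are hidden. When a coarse edge is finally bisected, the error returns to its initial size. In particular, the error is not quasi-monotone under refinement, a property on which the usual optimality theory [2] relies.

Section 2 fixes the meshes and the algorithm and proves the approximation result. The target is constructed in Section 3, and its error indicators are estimated in Section 4. Section 5 contains the lower bounds, and Section 6 lists what remains open.

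## 2 Adaptive refinement and attainable rates

Throughout, the constants in $\lesssim$, $\gtrsim$ and $\simeq$ are absolute.

The initial mesh $\mathcal T_0$ consists of 16 squares of side $1/4$, each cut along a diagonal. The refinement rule is not specified in [10], and we use newest vertex bisection. A triangle is split at the midpoint of its hypotenuse, which becomes the newest vertex of both children. Let $\mathfrak T$ be the set of all triangles obtained in this way. They are halves or quarters of dyadic squares. A *mesh* is a conforming triangulation by members of $\mathfrak T$, and $\mathcal T\le\mathcal T'$ means that $\mathcal T'$ refines $\mathcal T$.

By [7, Propositions 2.2 and 2.4], a finite set of vertices containing the initial ones is the node set of a mesh if and only if it contains the parents of all its members. Refinement corresponds to inclusion of node sets. Here the parents are as follows.

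* The parents of the midpoint of a side of a dyadic square are the centres of the one or two dyadic squares having this side. In any mesh, the triangles at the midpoint lie in these squares.
* The parents of the centre of a dyadic square $Q$ are the two corners of $Q$ which are side midpoints of the next larger square containing $Q$. If $Q$ has side $1/4$, they are initial nodes. The triangles at the centre lie in $Q$.

For an interior node $x$, let $\varphi_x$ be the hat function, $\omega_x$ its support, and $h_x$ the largest $h_\tau$ in $\omega_x$. Shape regularity gives
$$
h_\tau\lesssim h_{\tau'}+\operatorname{dist}(\tau,\tau')\qquad\text{for }\tau,\tau'\in\mathcal T. \tag{2.1}
$$
All triangles are right isosceles. Hence every continuous piecewise linear $v$ satisfies
$$
\langle\nabla v,\nabla\varphi_x\rangle=\sum_{x'}k_{xx'}\,[v(x)-v(x')],\qquad \sum_{x'}k_{xx'}=4, \tag{2.2}
$$
where $2k_{xx'}$ is the number of triangles having $xx'$ as a leg. We call $v$ *discrete harmonic* at $x$ if this expression vanishes. Affine functions are discrete harmonic, and the discrete maximum principle holds because $k_{xx'}\ge0$.

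Testing (1.1) with $v_h=p_h$ and $q_h=u_h$ gives $\|\varrho^{-1/2}\nabla p_h\|^2=\langle\overline u-u_h,u_h\rangle$. Therefore
$$
\|u_h\|\le\|\overline u\|,\qquad \eta(\mathcal T,\overline u)\le\|\overline u\|,\qquad
\|\varrho^{-1/2}\nabla p_h\|^2\le\eta(\mathcal T,\overline u)\,\|\overline u\|. \tag{2.3}
$$

A *run* with parameter $\theta\in(0,1]$ is a sequence $\mathcal T_0\le\mathcal T_1\le\dots$ generated as follows. In step $k$, a nonempty set of triangles is marked, each of which satisfies
$$
\eta_\tau(\mathcal T_k,\overline u)\ge\theta\max_{\tau'\in\mathcal T_k}\eta_{\tau'}(\mathcal T_k,\overline u). \tag{2.4}
$$
At least one edge of each marked triangle is selected, and $\mathcal T_{k+1}$ is the coarsest refinement in which the selected edges are bisected. All new nodes are midpoints of edges of $\mathcal T_k$ [7, Section 2]. This covers the marking of [10], combined with either one bisection or the bisection of all three edges. We write $N_k=\#\mathcal T_k$ and $\eta_k=\eta(\mathcal T_k,\overline u)$.

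The following theorem provides the rate with which a run should be compared. The counting argument in its proof is due to DeVore, see [5].

**Theorem 1.** *Let $\overline u=\beta\,\overline u_{2D}+w$ with $\beta\in\mathbb R$ and $w\in Y$. For every $N\ge32$ there is a mesh with $\#\mathcal T\le N$ and*
$$
\eta(\mathcal T,\overline u)\lesssim(|\beta|+\|w\|_Y)\,N^{-1/2}.
$$

*Proof.* Let $|\beta|+\|w\|_Y=1$ and $0<t<1/8$. Starting from $\mathcal T_0$, we repeatedly bisect, with conforming closure, all triangles of two kinds: those with $\|\nabla w\|_{L^1(\tau)}>t$, and those with $h_\tau>t$ which meet the $t$-neighbourhood $\Sigma_t$ of the jump of $\overline u_{2D}$.

The set $\mathfrak T$ contains $O(1/t)$ triangles of the second kind. Those of the first kind form a finite subforest. Their children outside this subforest do not overlap and are at least as numerous. On each such child $\tau$, the maximal function of $|\nabla w|$ with respect to $\mathfrak T$ exceeds $t/(2|\tau|)$. By Doob's $L\log L$ inequality, its integral over $\Omega$ is $O(1)$. So there are $O(1/t)$ triangles of the first kind as well. The closure estimate of [1], see [7, Theorem 2.7], bounds the number of new triangles by a constant times the total number of marked ones. Hence $\#\mathcal T\lesssim1/t$.

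The Scott–Zhang interpolant $v$ of $w$ is locally stable in $W^{1,1}$ [16]. With the Sobolev–Poincaré and inverse inequalities, this bounds $\|w-v\|_\tau+h_\tau\|\nabla v\|_\tau$ by a constant times the $L^1$ norm of $\nabla w$ on the element patch of $\tau$. Thus
$$
\|w-v\|^2+\|\varrho^{1/2}\nabla v\|^2\lesssim t\,\|\nabla w\|_{L^1(\Omega)}\lesssim t .
$$
A mollification $v_0$ of $\overline u_{2D}$ at the scale $t$ differs from it only in $\Sigma_t$, and satisfies $\|\overline u_{2D}-v_0\|^2+\|\varrho^{1/2}\nabla v_0\|^2\lesssim t$. We apply (1.2) to $\beta v_0+v$ and (2.3) to the remainder, and obtain $\eta(\mathcal T,\overline u)\lesssim t^{1/2}$. For large $N$ we choose $t\simeq1/N$. For bounded $N$ the assertion follows from (2.3). ∎

## 3 A discrete harmonic target

The construction depends on integers $L\ge L_0$, $g\ge3$ and $a\ge5$. Here $L_0\ge8^4$ is an absolute constant, which is fixed in the proof of Lemma 4. We set
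$$
r=2^{-a},\qquad b=a+gL,\qquad d=b+gL .
$$
The height of a point $x=(x_1,x_2)$ is denoted by $y(x)=x_2$.

### 3.1 The mesh

We consider closed dyadic intervals $I$ on the bottom side of $\Omega$, and say that $I$ has level $j$ if $|I|=2^{-j}$. Let $\widehat I$ be the next larger interval containing $I$. Let $Q_I$ be the square standing on $I$, $x_I$ its centre, and $D_I$ the triangle spanned by $I$ and $x_I$. Every triangle of $\mathfrak T$ with the edge $I$ contains $D_I$. The *inner half* of $I$ is the half which contains the midpoint of $\widehat I$.

We call $b,b+L,\dots,d-L$ the *splitting levels*. Let $\mathcal I_2=\{[1/4,1/2]\}$. For $j>2$, the family $\mathcal I_j$ consists of both halves of all members of $\mathcal I_{j-1}$ if $j$ is a splitting level, and of their inner halves otherwise. These intervals shrink to a set $X$ of $2^g$ points. The numbers $m_j=1/\#\mathcal I_j$ satisfy
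$$
2^{-g}\le m_j\le m_l\le2\cdot2^{(j-l)/L}\,m_j\qquad\text{for }l\le j .
$$
Outer halves never occur on two consecutive levels. So a point of $X\cap I$, $I\in\mathcal I_j$, has distance at least $|I|/8$ from the ends of $I$. Consequently,
$$
\{x\in\overline\Omega:|x-\xi|\le|I|/16\}\subset D_I\qquad\text{for }I\in\mathcal I_j,\ \xi\in X\cap I. \tag{3.1}
$$

For $a\le j\le d$, let $\mathcal C_j$ consist of the members of $\mathcal I_j$ and their left and right neighbours of level $j$. The *layer* $Z_j$ consists of the centres $x_J$, $J\in\mathcal C_j$, and, if $j<d$, the midpoints of the vertical sides of $Q_I$, $I\in\mathcal I_j$. Its points have height $2^{-j-1}$, and for $j<d$ each $I\in\mathcal I_j$ contributes a row of five points. Let $Z=Z_a\cup\dots\cup Z_d$.

We define $\mathcal T^*$ as the mesh whose nodes are

* the points of $r\mathbb Z^2\cap\overline\Omega$,
* the points of $Z$,
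* the midpoints of the intervals $\widehat J$ with $J\in\mathcal C_j$, $a<j\le d$.

This set contains the parents of its members. Indeed, for $J\in\mathcal C_j$ and $j>a$ we have $\widehat J\in\mathcal C_{j-1}$, and the common end point of $J$ and $\widehat J$ is an end point of a member of $\mathcal I_{j-1}$. The hat functions of $\mathcal T^*$ are denoted by $\varphi_x^*$.

The triangles at $x\in Z_j$ lie in squares $Q_J$ with $J\in\mathcal C_j$. Hence edges within $Z$ join only equal or consecutive layers. The other interior neighbours of $Z$ have height $r$ and are adjacent to $Z_a$. The triangles at $x\in Z_j$ have size $\simeq2^{-j}$, since all other nodes have distance at least $2^{-j-2}$ from $x$. In the same way, every interior node of a mesh $\mathcal T\le\mathcal T^*$ satisfies
$$
\min\{y(x),r\}\lesssim h_x\lesssim y(x). \tag{3.2}
$$
If $y(x)\le r$, let $B_x\supset\omega_x$ be a rectangle with sides $\simeq y(x)$ which stands on the bottom side. Friedrichs' inequality gives
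$$
|v(x)|\lesssim h_x^{-1}\|v\|_{\omega_x}\lesssim\|\nabla v\|_{B_x}\qquad\text{for }v\in V(\mathcal T). \tag{3.3}
$$
For $l\le j$, a disc of radius $2^{-l}$ contains $O(m_l/m_j)$ points of $Z_j$. In particular,
$$
\#\{x\in Z_j:|x-x^0|\le\rho\}\lesssim(2^j\rho)^{1/L}\qquad\text{for all }x^0\text{ and }\rho\ge2^{-j}. \tag{3.4}
$$

For $\mathcal T\le\mathcal T^*$, let $i(\mathcal T)\le d$ be the smallest $j$ such that the midpoint of some $I\in\mathcal I_j$ is not a node of $\mathcal T$. Such an interval $I$ is an edge of $\mathcal T$.

**Lemma 1.** *Let $\mathcal T\le\mathcal T^*$ and $a\le j\le i(\mathcal T)-4$. Then every triangle of $\mathcal T^*$ with a vertex in $Z_j$ belongs to $\mathcal T$.*

*Proof.* Write $i=i(\mathcal T)$. If $x_J$ is a node of $\mathcal T$, then so is $x_{J'}$ for both intervals $J'$ of length $2|J|$ which meet $J$, since these centres are grandparents of $x_J$.

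For $I\in\mathcal I_l$ with $l\le i-1$, the centre $x_I$ is a node, being the parent of the midpoint of $I$. If $l\le i-2$, we apply the previous remark to the inner half of $I$, which touches the other half of $\widehat I$. It follows that, for $I\in\mathcal I_l$ with $a\le l\le i-3$, the centres over both halves of $I$ are nodes. Their parents and grandparents include the five points of $Z_l$ contributed by $I$.

Hence all points of $Z_j\cup Z_{j+1}$ are nodes of $\mathcal T$. The newest vertex of a triangle of $\mathcal T^*$ at $Z_j$ either lies in $Z_j\cup Z_{j+1}$, or is the midpoint of some $\widehat J$ with $J\in\mathcal C_{j+1}$ and thus a parent of $x_J$. In both cases it is a node of $\mathcal T$, so the triangle belongs to $\mathcal T$. ∎

### 3.2 The target

For $I\in\mathcal I_d$, let $s_I=1$ or $s_I=-1$ according to which of the two members of $\mathcal I_b$ contains $I$. We define $\psi\in V_Z:=\operatorname{span}\{\varphi^*_x:x\in Z\}$ by
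$$
\langle\nabla\psi,\nabla v\rangle=2^{-g}\sum_{I\in\mathcal I_d}s_I\,\frac{v(x_I)}{y(x_I)}\qquad\text{for all }v\in V_Z. \tag{3.5}
$$
Thus $\psi$ is discrete harmonic on $Z\setminus Z_d$.

**Lemma 2.** *Let $\gamma=1-8^{-4}$ and $x\in Z_j$. Then $|\psi(x)|\lesssim2^jm_j$. If $j<b$, we also have $|\psi(x)|\lesssim2^j\gamma^{b-j}$. In particular, $|\psi|\lesssim2^{a-g}$ on $Z_a$.*

*Proof.* Let $G\in V_Z$ satisfy $\langle\nabla G,\nabla v\rangle=v(x)$ for all $v\in V_Z$, and set $R=G/y$ on $Z$. Then
$$
\psi(x)=2^{-g}\sum_{I\in\mathcal I_d}s_IR(x_I). \tag{3.6}
$$
By (3.3), $G(x)=\|\nabla G\|^2\lesssim1$. The maximum principle gives $0\le G\le G(x)$. Comparison with the discrete harmonic function $y$ gives $R\le R(x)\lesssim2^j$.

Fix $I\in\mathcal I_d$ and $a\le l\le d$. Let $S$ be the set of nodes connected to $x_I$ by edges within $Z_l\cup\dots\cup Z_d$. These edges have length at most $2^{-l}$, and each node of $S$ lies within $2^{-l}$ of $Z_l$. If $\operatorname{diam}S=\lambda2^{-l}$ with $\lambda\ge1$, then (3.4) yields $\lambda\lesssim\lambda^{1/L}$. Hence $\operatorname{diam}S\le c_02^{-l}$ with an absolute constant $c_0$.

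If $|x-x_I|>c_02^{-l}$, then $G$ is discrete harmonic on $S$. The neighbours of $S$ outside $S$ have height $0$ or $2^{-l}$, so that $G\le2^lG(x)\,y$ on $S$. We take the smallest admissible $l$, and use $R\lesssim2^j$ if there is none. Since $\operatorname{diam}Z\lesssim r$, this gives
$$
R(x_I)\lesssim(2^{-j}+|x-x_I|)^{-1}.
$$
At most $O(2^gm_l)$ of the points $x_I$ lie within $2^{-l}$ of $x$. Therefore (3.6) implies $|\psi(x)|\lesssim\sum_{l\le j}2^lm_l\lesssim2^jm_j$.

Now let $j<b$. For $l\ge j$, let $o_l$ be the oscillation of $R$ on $Z_l$. By the maximum principle, the values of $R$ on all lower layers lie between its extreme values on $Z_l$. For $j\le l\le b-2$, the function $v=G-y\min_{Z_l}R$ is thus nonnegative on $Z_l\cup\dots\cup Z_d$ and discrete harmonic on $Z_{l+1}$.

The layer $Z_{l+1}$ is a single row of five nodes, and consecutive nodes are joined by a leg of the triangle above them. By (2.2), their values of $v$ differ by at most a factor $8$. Hence $\min v\ge8^{-4}\max v$ on $Z_{l+1}$, which implies $o_{l+1}\le\gamma\,o_l$. Since $\sum s_I=0$, (3.6) gives $|\psi(x)|\le o_{b-1}\lesssim2^j\gamma^{b-j}$. Finally, $\gamma^L\le1/2$. ∎

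The triangles at $Z_j$ have total area $O(4^{-j}/m_j)$. Summing over the layers, we conclude
$$
\|\psi\|^2\lesssim L,\qquad\|\nabla\psi\|_{L^1(\Omega)}\lesssim d,\qquad\|\nabla\psi\|_{L^\infty(\Omega)}\lesssim4^d,\qquad\|\psi\|_Y\lesssim d^2 . \tag{3.7}
$$
Next we show that $\psi$ has a kink on almost every level between two splittings. The jump of the normal derivative across an edge $E$ is denoted by $[\partial_n\psi]_E$.

**Lemma 3.** *Let $l$ be a splitting level, $J\in\mathcal I_l$, and $l+7\le j\le l+L-1$. Then there are two triangles of $\mathcal T^*$ in $D_J$, each with a vertex in $Z_{j-1}\cup Z_j$, which share an edge $E$ with*
$$
|E|^2\,\big|[\partial_n\psi]_E\big|\gtrsim m_l .
$$

*Proof.* By (3.1), all squares over $\mathcal C_{j-1}$ lie in triangles $D_{J'}$ with $J'\in\mathcal I_l$. The triangle $D_J$ contains exactly one row of $Z_{j-1}$ and one row of $Z_j$. Let $P$ be the set of these ten nodes.

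Define $v\in V_Z$ by $v=y$ at the nodes of $(Z_j\cup\dots\cup Z_d)\cap D_J$, and $v=0$ at all other nodes. The numbers $\beta_x=\langle\nabla v,\nabla\varphi_x^*\rangle$ vanish at all interior nodes outside $P$, and $|\beta_x|\lesssim2^{-j}$ on $P$. By (3.5) we have $\langle\nabla\psi,\nabla v\rangle=\pm m_l$, while $\langle\nabla y,\nabla v\rangle=0$. For every $\sigma\in\mathbb R$ it follows that
$$
m_l=\Big|\sum_{x\in P}\beta_x\,(\psi-\sigma y)(x)\Big|\lesssim2^{-j}\max_P|\psi-\sigma y|. \tag{3.8}
$$
There are at most 80 triangles at $P$. They have size $\simeq2^{-j}$ and are connected through common edges. One of them has an edge on the bottom side: the interval below the leftmost node of the lower row has its left half outside $\mathcal C_{j+1}$, so the centre over this half is not a node. On that triangle, $\psi=\sigma y$ for some $\sigma$.

Let $E$ be the common edge of two triangles at $P$ with the largest jump. Passing from triangle to triangle, we find $\max_P|\psi-\sigma y|\lesssim2^{-j}|[\partial_n\psi]_E|$. Together with (3.8), this proves the assertion. ∎

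## 4 Local error estimates

The system (1.1) is nonlocal. We therefore have to show that the residuals from the many branches of $X$ do not accumulate on a single element. For this we use conjugation with a slowly varying weight, a device that goes back to Combes and Thomas [3].

Given functionals $F_1,F_2$ on $V(\mathcal T)$, let $e,p\in V(\mathcal T)$ satisfy
$$
\langle\varrho^{-1}\nabla p,\nabla v_h\rangle+\langle\nabla e,\nabla v_h\rangle=F_1(v_h),\qquad
\langle e,q_h\rangle-\langle\nabla p,\nabla q_h\rangle=F_2(q_h) \tag{4.1}
$$
for all $v_h,q_h\in V(\mathcal T)$.

**Lemma 4.** *Let $\mathcal T\le\mathcal T^*$, and assume that*
$$
h_x|F_1(\varphi_x)|+h_x^{-1}|F_2(\varphi_x)|\le\delta
$$
*at all interior nodes. Assume further that $F_1(\varphi_x)=0$ for $y(x)>r$, and that both terms vanish unless $\omega_x$ meets one of the three squares $Q_J$, $J\in\mathcal C_a$. Then $\|e\|_\tau\lesssim\delta$ for all $\tau\in\mathcal T$.*

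*Proof.* A point of a triangle $\tau$ lies in $O(1)$ rectangles $B_x$ for each dyadic height $y(x)\le r$. By (2.1) and (3.2), only heights $y(x)\gtrsim h_\tau$ occur. Summing (3.3), we obtain the Hardy inequality
$$
\sum_{y(x)\le r}h_x^{-2}\,v(x)^2\lesssim\|\varrho^{-1/2}\nabla v\|^2\qquad\text{for }v\in V(\mathcal T). \tag{4.2}
$$
Let $\mathcal A((e,p),(q_h,v_h))$ be the sum of the two left-hand sides in (4.1). For any pair $U=(e,p)$ we set
$$
|U|_x=h_x|e(x)|+h_x^{-1}|p(x)|,\qquad \|U\|_{\mathcal A}^2=\mathcal A(U,U)=\|e\|^2+\|\varrho^{-1/2}\nabla p\|^2 .
$$
In the nodal expansion of $\mathcal A(U,U)$, two equal or adjacent nodes $x,x'$ contribute $O(|U|_x|U|_{x'})$, and other pairs contribute nothing.

Fix an interior node $x^0$. For $0<\kappa\le1$ we define the weight
$$
\mu(x)=\min\Big\{1,\ \frac{y(x)\,y(x^0)}{(|x-x^0|+y(x)+y(x^0))^2}+\frac{y(x)}r\Big\}^{\kappa}.
$$
Adjacent interior nodes satisfy $|x-x'|\lesssim\min\{y(x),y(x')\}$, and hence $|\mu(x')/\mu(x)-1|\lesssim\kappa$. Moreover, $\mu(x)\ne\mu(x')$ requires that one of the two nodes lies in $Z$, and then both have height at most $r$.

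Let $U$ be the solution of (4.1). Let $U_1$ and $U_2$ be obtained by multiplying its nodal values by $\mu$ and $\mu^2$, respectively. By (4.2),
$$
|\mathcal A(U,U_2)-\mathcal A(U_1,U_1)|\lesssim\sum_{x,x'\text{ adjacent}}\Big|\frac{\mu(x')}{\mu(x)}-1\Big|\,|U_1|_x|U_1|_{x'}\lesssim\kappa\,\|U_1\|_{\mathcal A}^2 .
$$
We fix an absolute $\kappa$ such that $\|U_1\|_{\mathcal A}^2\le2\mathcal A(U,U_2)$, and require $L_0\ge2/\kappa$. By (3.2), only $O(1)$ nodes outside $Z$ carry data. Testing (4.1) with $U_2$ and using (4.2) once more gives
$$
\|U_1\|_{\mathcal A}\lesssim\delta\Big(1+\sum_{x\in Z}\mu(x)\Big).
$$
We group the points of $Z_j$ according to the dyadic size $\rho$ of $|x-x^0|+y(x)+y(x^0)$. Then (3.4) yields
$$
\sum_{x\in Z}\mu(x)\lesssim\sum_{\rho\ge y(x^0)}\Big(\frac{y(x^0)}\rho\Big)^{\kappa}\sum_{j:\,2^j\rho\ge1}(2^j\rho)^{1/L-\kappa}+\sum_{j\ge a}(2^jr)^{1/L-\kappa}\lesssim1 .
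$$
Since $\mu(x^0)\ge1/4$, we conclude $h_{x^0}|e(x^0)|\lesssim\delta$. This holds at every interior node $x^0$. ∎

We call a triangle *active* if one of its edges belongs to $\mathcal I_2\cup\dots\cup\mathcal I_{d-1}$. The next lemma shows that one active triangle dominates all inactive ones by a factor of order $\sqrt L$.

**Lemma 5.** *There are absolute constants $c_1,c_2>0$ such that the following holds for every $\mathcal T\le\mathcal T^*$ with $i=i(\mathcal T)<d-L$.*

(a) *If $\tau\in\mathcal T$ is not active, then $\eta_\tau(\mathcal T,\psi)\le c_1m_i$.*

(b) *Some triangle of $\mathcal T$ contains a set $D$ with $|D|\le r^2$ and $\|\psi-\ell\|_D\ge c_2\sqrt L\,m_i$ for all affine functions $\ell$.*

*Proof.* (a) We split $\psi=\psi_1+\psi_2$, where $\psi_1$ collects the terms $\psi(x)\varphi_x^*$ with $x\in Z_j$, $j\le i-4$. By Lemma 1, the support of $\psi_1$ consists of triangles common to $\mathcal T$ and $\mathcal T^*$, and $\psi_1\in V(\mathcal T)$. If $(u_h,p_h)$ solves (1.1) for the target $\psi$, then $e=u_h-\psi_1$ and $p=p_h$ solve (4.1) with
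$$
F_1(v_h)=-\langle\nabla\psi_1,\nabla v_h\rangle,\qquad F_2(q_h)=\langle\psi_2,q_h\rangle .
$$
Since $\psi$ is discrete harmonic on $Z\setminus Z_d$, the value $F_1(\varphi_x)$ can be nonzero only on $Z_{i-4}\cup Z_{i-3}$ and at the neighbours of $Z_a$ of height $r$. At these nodes, Lemma 2 gives $h_x|F_1(\varphi_x)|\lesssim m_i+2^{-g}\lesssim m_i$.

If the support of $\varphi_x^*$, $x\in Z_j$, overlaps $\tau\in\mathcal T$, then $2^{-j}\lesssim h_\tau$. By Lemma 2 and (3.4),
$$
\|\psi_2\|_{L^1(\tau)}\lesssim m_i\sum_{j:\,2^{-j}\lesssim h_\tau}2^{-j}(2^jh_\tau)^{1/L}\lesssim m_ih_\tau .
$$
Hence Lemma 4 applies with $\delta\simeq m_i$, and $\|e\|_\tau\lesssim m_i$ for all $\tau$.

Since $u_h-\psi=e-\psi_2$, it remains to bound $\|\psi_2\|_\tau$ for inactive $\tau$. Each $\xi\in X$ lies in a boundary edge $I\in\mathcal I_l$, $l\le d$, of some $\tau'\in\mathcal T$. If $\tau=\tau'$, then $l=d$. Otherwise $\operatorname{dist}(\tau,\xi)\ge|I|/16$ by (3.1), and (2.1) gives $h_\tau\lesssim\operatorname{dist}(\tau,\xi)$. Therefore
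$$
h_\tau\lesssim\operatorname{dist}(\tau,X)+2^{-d}.
$$
The support of $\varphi_x^*$, $x\in Z_j$, lies within $O(2^{-j})$ of $X$, so it can overlap $\tau$ only if $2^{-j}\simeq h_\tau$. Thus $O(1)$ terms of $\psi_2$ contribute on $\tau$, and each has $L^2$ norm $O(m_i)$.

(b) Some $I\in\mathcal I_i$ is an edge of a triangle $\tau\in\mathcal T$. Let $l$ be the first splitting level greater than $i$, so that $m_l=m_i/2$. Choose $J\in\mathcal I_l$ with $J\subset I$, and set $D=D_J\subset\tau$.

Lemma 3 provides $L-7$ pairs of triangles in $D$. By an inverse inequality, the $L^2$ norm of $\psi-\ell$ on each pair is $\gtrsim|E|^2|[\partial_n\psi]_E|\gtrsim m_i$. Every triangle occurs in $O(1)$ pairs, since the pair with index $j$ has size $\simeq2^{-j}$. Summing the squares gives the assertion. ∎

We will add a multiple of $\psi$ to a bounded target. We then need that the bounded part has small indicators on very small triangles, whatever the mesh looks like elsewhere. The proof combines a polynomial approximation of the inverse matrix, as in [4], with the standard bound for the current in an electrical network, see [9].

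**Lemma 6.** *There are absolute constants $c\ge1$ and $\lambda\in(0,1)$ such that*
$$
\eta_\tau(\mathcal T,f)\le c\,\big(\lambda^n+(cN)^nh_\tau\big)\,\|f\|_{L^\infty(\Omega)}
$$
*for every mesh $\mathcal T$ with $N$ triangles, every $\tau\in\mathcal T$, every $f\in L^\infty(\Omega)$ and every $n\in\mathbb N$.*

*Proof.* Let $M_h$ be the mass matrix, and let $K_h$ and $K_{\varrho h}$ be the stiffness matrices with the coefficients $1$ and $\varrho^{-1}$. The nodal vector of $u_h$ solves $S_h\underline u=\underline f$, where $S_h=M_h+K_hK_{\varrho h}^{-1}K_h$ and $\underline f$ is the load vector. By [10, Lemma 2], $S_h$ is uniformly spectrally equivalent to the lumped mass matrix, and hence to $\Lambda=\operatorname{diag}(h_x^2)$. For a suitable absolute $\sigma>0$, the matrix $T=\mathrm{Id}-\sigma\Lambda^{-1}S_h$ therefore has norm at most $\lambda<1$ in the inner product given by $\Lambda$.

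We claim that $\|T\|_\infty\lesssim N$. Let $\|\underline v\|_\infty\le1$ and $K_{\varrho h}\underline p=K_h\underline v$. The right-hand side has $\ell^1$ norm $O(N)$. The matrix $K_{\varrho h}$ acts as in (2.2), with weights $k^\varrho_{xx'}\simeq h_x^{-2}k_{xx'}$.

Consider an edge with $p(x)>p(x')$. If $p(x)>0$, we sum the equations over all nodes where $p\ge p(x)$. Only the edges leaving this set remain, and all their contributions are nonnegative. Hence
$$
k^\varrho_{xx'}\,|p(x)-p(x')|\lesssim N .
$$
If $p(x)\le0$, the same argument applies to $-p$. By (2.2), $|(K_h\underline p)_x|\lesssim Nh_x^2$, and the claim follows.

We now write
$$
\underline u=T^n\underline u+\sum_{\nu=0}^{n-1}T^\nu\sigma\Lambda^{-1}\underline f .
$$
By (2.3), the first term represents a function with $L^2$ norm $O(\lambda^n\|f\|)$. The second is bounded at every node by $(cN)^n\|f\|_{L^\infty(\Omega)}$. Together with $\|f\|_\tau\le h_\tau\|f\|_{L^\infty(\Omega)}$, this proves the lemma. ∎

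## 5 Lower bounds for the adaptive method

We first quantify what happens when a hidden kink is exposed. Let $\overline u=\alpha\psi+f$ with $\alpha>0$ and $f\in L^2(\Omega)$, and assume
$$
\|f\|_D\le\alpha2^{-g}\qquad\text{for all measurable }D\subset\Omega\text{ with }|D|\le r^2. \tag{5.1}
$$
Fix an edge $E$ from Lemma 3 with $l=b$ and $j=b+7$, so that $|E|^2|[\partial_n\psi]_E|\gtrsim1$. Let $\mathcal T'$ be a mesh which refines the two triangles at $E$ and has both halves of $E$ as edges. Let $x$ be the midpoint of $E$.

Integration by parts gives $|\langle\nabla\psi,\nabla\varphi_x\rangle|=\frac12|E|\,|[\partial_n\psi]_E|$. With the first equation in (1.1) and an inverse inequality, we obtain
$$
\begin{aligned}
\alpha&\lesssim|E|\,|\langle\nabla(\alpha\psi-u_h),\nabla\varphi_x\rangle|+|E|\,|\langle\varrho^{-1}\nabla p_h,\nabla\varphi_x\rangle|\\
&\lesssim\|\alpha\psi-u_h\|_{\omega_x}+\|\varrho^{-1/2}\nabla p_h\|\\
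&\le\alpha2^{-g}+2\big(\eta(\mathcal T',\overline u)\,\|\overline u\|\big)^{1/2},
\end{aligned}
$$
where the last step uses (5.1) and (2.3). So there is an absolute $g_0\ge3$ such that
$$
\eta(\mathcal T',\overline u)\gtrsim\alpha^2/\|\overline u\|\qquad\text{for }g\ge g_0 . \tag{5.2}
$$
The next lemma shows that the adaptive method postpones the bisection of $E$ until it has created many elements.

**Lemma 7.** *Let $\theta(c_2\sqrt L-1)>c_1+1$, $g\ge g_0$ and $N^*\in(0,\infty]$. Let $\overline u=\alpha\psi+f$, where $f$ satisfies (5.1) and*
$$
\eta_\tau(\mathcal T,f)\le\alpha2^{-g}\qquad\text{whenever }\#\mathcal T\le N^*,\ \tau\in\mathcal T,\ |\tau|\le r^2. \tag{5.3}
$$
*Then every run with parameter $\theta$ has at least one of the following properties.*

(i) *Some triangle belongs to all but finitely many $\mathcal T_k$.*

(ii) *There is a step with $N_k>N^*$ and $\eta_k\ge\alpha2^{-g}$.*

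(iii) *There is a step with $N_k\ge2^g$ and $\eta_k\gtrsim\alpha^2/\|\overline u\|$.*

*Proof.* Assume that (ii) fails. Consider a step with $\mathcal T_k\le\mathcal T^*$ and $i=i(\mathcal T_k)<d-L$, as is the case for $k=0$. By Lemma 5(b), (5.1) and $2^{-g}\le m_i$,
$$
\max_\tau\eta_\tau(\mathcal T_k,\overline u)\ge(c_2\sqrt L-1)\,\alpha m_i\ge\alpha2^{-g}.
$$
Hence $N_k\le N^*$. For an inactive triangle with $|\tau|\le r^2$, Lemma 5(a) and (5.3) give
$$
\eta_\tau(\mathcal T_k,\overline u)\le(c_1+1)\,\alpha m_i .
$$
Such a triangle violates (2.4). Every marked triangle is therefore active or has area greater than $r^2$.

In both cases, all its edge midpoints are nodes of $\mathcal T^*$. If $|\tau|>r^2$, the vertices of $\tau$ lie in $2r\mathbb Z^2$. If $\tau$ is active with the edge $I$, its edge midpoints are among the midpoint of $I$, the centres over $I$ and over its halves, and the midpoints of the vertical sides of $Q_I$. Thus $\mathcal T_{k+1}\le\mathcal T^*$.

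Each step adds a node, so the run reaches a mesh $\mathcal T_k\le\mathcal T^*$ with $i(\mathcal T_k)\ge d-L$. In this mesh, all $2^{g-1}$ members of $\mathcal I_{d-L-1}$ are bisected, and hence $N_k\ge2^g$. By Lemma 1, the two triangles of $\mathcal T^*$ at $E$ belong to $\mathcal T_k$. If $E$ is never bisected, (i) holds. Otherwise (5.2) applies to the first mesh in which $E$ is bisected, and gives (iii). ∎

A category argument now repeats this event on infinitely many scales for a single target.

**Theorem 2.** *Let $\overline u_0\in L^\infty(\Omega)$, for example $\overline u_0=0$ or $\overline u_0=\overline u_{2D}$. There is a dense $G_\delta$ set $\mathcal G\subset Y$ with the following property. For every $w\in\mathcal G$, every $\theta\in(0,1]$, every run for the target $\overline u_0+w$, and every $\varepsilon>0$,*
$$
\eta_k\ge\exp\big(-(\log N_k)^\varepsilon\big)\qquad\text{for infinitely many }k. \tag{5.4}
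$$
*In particular, $\limsup_kN_k^s\,\eta_k=\infty$ for every $s>0$.*

*Proof.* For an integer $\nu\ge1$, consider the set of all $w\in Y$ such that every run for $\overline u_0+w$ with parameter $1/\nu$ either has property (i) or contains a step with
$$
N_k\ge\nu,\qquad\eta_k\ge\exp\big(-(\log_2N_k)^{1/\nu}\big). \tag{5.5}
$$
Let $\mathcal G_\nu$ be the interior of this set. We show that $\mathcal G_\nu$ is dense.

Bounded functions are dense in $Y$, by truncation and dominated convergence. So let $w_0\in Y$ be bounded, and put $f_0=\overline u_0+w_0$. We fix $L$ as in Lemma 7 for $\theta=1/\nu$. For large $g$ we choose
$$
a=g^{\nu+2},\qquad N^*=2^{g^\nu},\qquad\alpha=g^{-2\nu-5}.
$$
Then $d\le2a$, and (3.7) gives $\|\alpha\psi\|_Y\lesssim1/g$.

We apply Lemma 6 with the smallest $n$ such that $\lambda^n\le4^{-g}$. Since $n\lesssim g$, we have
$$
(cN^*)^n\,r=2^{O(g^{\nu+1})-g^{\nu+2}}\le4^{-g}
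$$
for large $g$. Hence $f_0$ satisfies (5.1) and (5.3) with half of the right-hand sides, once $g$ is large enough. By (2.3), Lemma 7 then applies to $f=f_0+f_1$ whenever $\|f_1\|\le\alpha2^{-g-1}$. The norms of the corresponding targets stay bounded as $g\to\infty$.

For large $g$, each of the cases (ii) and (iii) implies (5.5):

* In case (ii), $g\le(\log_2N_k)^{1/\nu}$ and $\eta_k\ge\alpha2^{-g}\ge\exp(-g)$.
* In case (iii), $g\le\log_2N_k$ and $\eta_k\gtrsim g^{-4\nu-10}/\|\overline u\|$, so that $\eta_k\ge\exp(-g^{1/\nu})$.

Since $Y$ is continuously embedded in $L^2(\Omega)$, we conclude that $w_0+\alpha\psi\in\mathcal G_\nu$. Letting $g\to\infty$ proves the density.

Let $\mathcal G_0$ be the set of all $w$ for which $\overline u_0+w$ is affine on no triangle of $\mathfrak T$. Each of the countably many triangles excludes at most a closed proper affine subspace of $Y$. By Baire's theorem, $\mathcal G=\bigcap_{\nu\ge0}\mathcal G_\nu$ is a dense $G_\delta$ set.

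Let $w\in\mathcal G$, and consider a run with parameter $\theta$. If it has property (i), then $\inf_k\eta_k>0$ because $w\in\mathcal G_0$, and (5.4) follows from $N_k\to\infty$. Otherwise we use that it is also a run with parameter $1/\nu$ for every $\nu\ge1/\theta$. It therefore contains a step with (5.5) for each such $\nu$, which gives (5.4). ∎

A single copy of $\psi$ has two further consequences. The second one shows that, for estimates which are uniform in the target, the obstruction persists in Sobolev spaces with an exponent slightly greater than one.

**Theorem 3.**

(a) *There is an absolute $c_*>0$ such that, for every $\varepsilon>0$, there are a mesh $\mathcal T$ and a target $\overline u\in V(\mathcal T)$ with*
$$
\|\overline u\|=1,\qquad\eta(\mathcal T,\overline u)\le\varepsilon,\qquad\eta(\mathcal T',\overline u)\ge c_* ,
$$
*where $\mathcal T'$ is obtained by bisecting all edges of $\mathcal T$.*

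(b) *For every $\theta\in(0,1]$ and $s>0$ there is a $q>1$ with the following property. For every $C>0$ there is a Lipschitz target $\overline u\in H^1_0(\Omega)$ such that every run with parameter $\theta$ contains a step with*
$$
\eta_k>C\,\|\nabla\overline u\|_{L^q(\Omega)}\,N_k^{-s}.
$$

*Proof.* (a) Let $L=L_0$, $a=5$ and $\mathcal T=\mathcal T^*$. By (3.7) and Lemma 3, $\|\psi\|\simeq1$. For the target $\psi$, the pair $(u_h-\psi,p_h)$ solves (4.1) with $F_1=-\langle\nabla\psi,\nabla\,\cdot\,\rangle$ and $F_2=0$. By (3.5) and Lemma 2, $F_1(\varphi_x)$ is nonzero at $O(2^g)$ nodes of height at most $r$, and $h_x|F_1(\varphi_x)|\lesssim2^{-g}$ there.

Testing with the solution and using (4.2) gives $\eta(\mathcal T^*,\psi)\lesssim2^{-g/2}$. On the other hand, $\eta(\mathcal T',\psi)\gtrsim1$ by (5.2). We normalize $\psi$ and take $g$ large.

(b) Fix $L$ as in Lemma 7, and choose $q>1$ with $4L(1-1/q)<s$. We take $a=5$, $\alpha=1$, $N^*=\infty$ and $f=2^{-g}\sin(\pi x_1)\sin(\pi x_2)$. Then (5.1) and (5.3) hold, the latter by (2.3). By (3.7),
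$$
\|\overline u\|\lesssim\sqrt L,\qquad\|\nabla\overline u\|_{L^q(\Omega)}\lesssim d\,4^{d(1-1/q)}=o(2^{gs})\quad\text{as }g\to\infty .
$$
Case (ii) of Lemma 7 cannot occur. In case (i) we have $N_k^s\eta_k\to\infty$, because $\overline u$ is affine on no triangle. In case (iii) there is a step with $N_k^s\eta_k\gtrsim2^{gs}/\sqrt L$. For large $g$, the assertion follows in both cases. ∎

The effect in Theorem 3(a) is caused by the discretization of the adjoint state. To see this, consider the intermediate Galerkin scheme of [10, Section 4], in which the adjoint is exact. Its solution $u_{\mathcal T}$ minimizes
$$
\|v-\overline u\|^2+\sup_{\phi\in H^1_0(\Omega)}\big(2\langle\nabla v,\nabla\phi\rangle-\|\varrho^{-1/2}\nabla\phi\|^2\big)
$$
over $v\in V(\mathcal T)$. The minimum equals $\langle\overline u-u_{\mathcal T},\overline u\rangle$. It cannot increase under refinement, because the space grows and $\varrho$ decreases. Hence
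$$
\|u_{\mathcal T'}-\overline u\|^2\le\|u_{\mathcal T}-\overline u\|\,\|\overline u\|\qquad\text{for }\mathcal T\le\mathcal T'. \tag{5.6}
$$
The scheme (1.1) takes the supremum over $V(\mathcal T)$ only. In one space dimension this makes no difference, since the maximizer is piecewise linear, and so (5.6) holds for (1.1) there. Two is thus the lowest dimension in which Theorem 3(a) is possible.

## 6 Conclusion and outlook

On the unit square with newest vertex bisection, the estimate (1.2) gives the rate $N^{-1/2}$ on suitable meshes for all targets in $Y$ and in $\overline u_{2D}+Y$. We have shown that the error sequence produced by maximum marking has no algebraic rate for generic targets in these classes. Neither the marking parameter nor the choice between bisecting one or all edges of a marked triangle changes this. A rate theorem for all iterates must therefore restrict the targets further, or change the marking, the indicator or the discretization.

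Our lower bound concerns a subsequence of the steps. It does not exclude a rate for the smallest error found so far, and it does not decide whether $\eta_k\to0$. Nor does it contradict the computations in [10] for $\overline u_{2D}$ itself. We leave open whether Theorem 2 has an analogue for bounded targets or for targets in $H^1_0(\Omega)$, for bulk marking, or in three space dimensions.
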